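# A Simpler Proof of the Yu–Lin–Wang Bounds for the Minmax Regret 1-Median Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minmax regret 1-median problem on a connected undirected graph with $n$ vertices and $m$ edges. Edge lengths are fixed and nonnegative, and each vertex weight ranges over a nonnegative interval. Yu, Lin, and Wang solved the problem in $O(mn^2+n^3\log n)$ time in general and in $O(n\log n)$ time on a tree, with arithmetic at unit cost. We give short, self-contained proofs of both bounds. The main simplification is for trees, where one bottom-up pass computes the maximum regret of any point, and two runs of the same pass describe it along a whole edge.

**Keywords:** Facility location, minmax regret, medians, trees.

## 1 Introduction

A 1-median of a network is a point that minimizes the weighted sum of distances to the vertices. The weights stand for demands, which are often unknown when a site must be chosen. In the minmax regret model [9], only an interval is given for each weight. A site is then judged by the largest amount by which its cost can exceed that of the best site in hindsight.

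On general graphs, Averbakh and Berman [1] solved this problem in $O(mn^2\log n)$ time. On trees, the running time fell from $O(n^4)$ [9] through $O(n^3)$ [5] and $O(n^2)$ [1] to $O(n\log^2 n)$ [2]. Yu, Lin, and Wang [11,12] obtained $O(mn^2+n^3\log n)$ for graphs and $O(n\log n)$ for trees. Brodal, Georgiadis, and Katriel [4] also obtained $O(n\log n)$ for trees, and Bhattacharya, Kameda, and Song [3] later reached $O(n)$. Our aim is a simpler proof of the two bounds of [11]. We do not reprove the linear bound.

The tree algorithm of [2] locates an optimal edge by a centroid search, and then runs a separate algorithm on that edge. Its costly step is to find the midpoints of all paths from the current centroid. In [4], these midpoints are handled dynamically. In [11], they are avoided by precomputing a median for each of the $2(n-1)$ scenarios that have upper weights on one side of an edge and lower weights on the other. That takes two systems of heavy paths, a case analysis to decide which path holds each median, and binary searches. The method of [3], as we recall it, also computes medians of such scenarios and adds a prune-and-search stage.

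We root the tree at the point being evaluated. It then suffices to raise the weights in one rooted subtree, and to look for a competing site *inside that subtree*. The best such site is reached by climbing from the site found for a child. No midpoints, global medians, or path decompositions are computed, and no data structure is carried from one evaluation to the next. Moreover, the climb ignores edge lengths, so it also replaces the separate algorithm for the last edge.

Several ingredients are borrowed. The worst-case scenarios and the centroid search come from [1,2], the use of one competing site per scenario from [11], and the half-weight test from Goldman [6]. The climb adapts the folklore method for finding the centroids of all rooted subtrees, and we recall a related monotonicity of medians in [3]. Our contribution is the restriction that lets this one routine do all the work. For general graphs the gain is modest. We keep the reduction of [1] and the presorting idea of [11], but use a single family of lists and need no classification of breakpoints.

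Section 2 fixes the notation. Section 3 treats general graphs, Section 4 treats trees, and Section 5 closes with some remarks.

## 2 Notation and Definitions

Let $G=(V,E)$ be a connected undirected graph with $n\ge2$ vertices, $m$ edges, and nonnegative edge lengths. A *point* $x\in G$ may lie anywhere on an edge, and $d$ denotes shortest-path distance. Each vertex $v$ has bounds $0\le w_v^-\le w_v^+$. A *scenario* $S$ selects a weight $w_v^S\in[w_v^-,w_v^+]$ for every $v$. Put

$$F(S,x)=\sum_{v\in V}w_v^S\,d(v,x),\qquad R(x,y)=\max_S\bigl(F(S,x)-F(S,y)\bigr).$$

The *maximum regret* of $x$ is $Z(x)=\max_{y\in G}R(x,y)\ge0$. The problem is to find a point that minimizes $Z$. Such a point is called *optimal*.

We identify an edge $(a,b)$ of length $\ell$ with $[0,\ell]$, where $a$ is at $0$. For a point $t$ of this edge and a vertex $v$,

$$d(v,t)=\min\{d(v,a)+t,\ d(v,b)+\ell-t\}.\tag{1}$$

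Thus $F(S,\cdot)$ is concave on each edge and attains its minimum at a vertex [7]. Since the weights are chosen independently, we get

$$Z(x)=\max_{y\in V}R(x,y),\qquad R(x,y)=\sum_{v\in V}\varphi_v\bigl(d(v,x)-d(v,y)\bigr),\tag{2}$$

where $\varphi_v(s)=\max\{w_v^-s,\,w_v^+s\}$. A vertex $y$ with $R(x,y)=Z(x)$ is a *witness* for $x$.

All algorithms are deterministic, and an arithmetic operation or comparison takes unit time. A "linear" function may have a constant term. We use two standard tools.

**Fact 2.1 [10].** *The maximum of $k$ given linear functions of one variable can be minimized over a closed bounded interval in $O(k)$ time.*

**Fact 2.2 [6,8].** *In a tree with $k$ vertices, one can find in $O(k)$ time a centroid, that is, a vertex whose removal leaves components of at most $k/2$ vertices.*

## 3 Minmax Regret 1-Median on a General Graph

We compute all distances between vertices in $O(n^3)$ time by the Floyd–Warshall algorithm, and then minimize $Z$ on each edge separately. On an edge of length zero, (2) gives $Z$ in $O(n^2)$ time. So fix an edge $e=(a,b)$ of length $\ell>0$.

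### 3.1 Averbakh and Berman's Reduction

Write $\delta_v(p,q)=d(v,q)-d(v,p)$. For vertices $y$ and $v$, consider the three numbers

$$\tau_v=\tfrac12\bigl(\ell+\delta_v(a,b)\bigr),\qquad \delta_v(a,y),\qquad \ell+\delta_v(y,b).\tag{3}$$

At $t=\tau_v$, the two expressions in (1) agree. The other two numbers are the values of $t$ at which these expressions equal $d(v,y)$. Hence the summand of $v$ in $R(\cdot,y)$ is piecewise linear on $e$, with all its breakpoints among the numbers (3). Let $C(y)$ be the sorted list of all these $3n$ numbers, each labeled with its vertex $v$. It does not matter whether a listed number really is a breakpoint.

**Lemma 3.1.** *Given $C(y)$ for all $y\in V$, the function $Z$ can be minimized on $e$ in $O(n^2)$ time.*

*Proof.* The numbers of $C(y)$ in $(0,\ell)$ cut $e$ into at most $3n+1$ *pieces*, on each of which $R(\cdot,y)$ is linear. Sweep the pieces from left to right, keeping the slope and intercept of every summand and of their sum. At a cut, only the summands labeled there can change, and each is updated in $O(1)$ time. Over all $y$, this yields $O(n^2)$ linear functions in $O(n^2)$ time.

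The numbers $\tau_v$ alone cut $e$ into *cells*, which do not depend on $y$. During the sweeps, assign each linear function to the cell that contains its piece. On a cell, every $d(v,\cdot)$ is linear. Since every $\varphi_v$ is convex, $R(\cdot,y)$ is convex there, and so equals the maximum of its linear functions assigned to the cell. By (2), $Z$ on a cell is the maximum of all functions assigned to that cell. Applying Fact 2.1 to every cell takes $O(n^2)$ time in total. ∎

### 3.2 The Simplified Algorithm

For each ordered pair $(p,q)$ of vertices, sort the vertices $v$ by $\delta_v(p,q)$. This is done once, in $O(n^3\log n)$ time. By (3), the lists of $(a,b)$, $(a,y)$, and $(y,b)$ give the three kinds of numbers in $C(y)$ in sorted order, so $C(y)$ is obtained by merging in $O(n)$ time. By Lemma 3.1, each edge now costs $O(n^2)$ time. Taking the best point over all edges proves the first bound.

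**Theorem 3.2.** *On a connected undirected graph with nonnegative edge lengths and nonnegative weight intervals, a minmax regret 1-median can be found in $O(mn^2+n^3\log n)$ time.*

## 4 Minmax Regret 1-Median on a Tree

Let the graph be a tree $T$. Subsection 4.1 reduces the problem to $O(\log n)$ evaluations of $Z$ and one minimization on an edge. Subsection 4.2 performs both tasks with one routine. No distance matrix is needed.

### 4.1 Averbakh and Berman's Search

For distinct vertices $x$ and $y$, let $B(x,y)$ be the subtree formed by $x$, the component of $T-x$ containing $y$, and the edge joining them.

**Lemma 4.1.** *Let $x$ be a vertex with $Z(x)>0$, and let $y$ be a witness for $x$. Then $Z(z)\ge Z(x)$ for every point $z\notin B(x,y)$.*

*Proof.* Choose $S$ with $F(S,x)-F(S,y)=Z(x)>0$. The path from $y$ to $z$ passes through $x$. Along a path in a tree, every $d(v,\cdot)$ is convex, and hence so is $F(S,\cdot)$. Thus $F(S,y)<F(S,x)$ forces $F(S,z)\ge F(S,x)$. Consequently, $Z(z)\ge F(S,z)-F(S,y)\ge Z(x)$. ∎

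**Algorithm 1.** SEARCH($T$)

```
begin
1  K ← T
2  while K has at least three vertices do
3      x ← a centroid of K
4      compute Z(x) and a witness y for x    // in the whole tree T
5      if Z(x) = 0 then return x
6      K ← K ∩ B(x, y)
7  return a point of K that minimizes Z      // K is a vertex or an edge
end
```

Line 5 is correct because $Z\ge0$. Line 6 keeps $x$ and, by Lemma 4.1, discards no point better than $x$. So $K$ always contains an optimal point. Besides $x$, Line 6 keeps at most one component of $K-x$. The number $k$ of vertices of $K$ therefore drops to at most $k/2+1$. Thus $k-2$ is at least halved, and there are $O(\log n)$ iterations. It remains to implement Lines 4 and 7 in $O(n)$ time.

### 4.2 A Simpler Algorithm

#### 4.2.1 Computing the Maximum Regret

Root $T$ at the vertex $x$ to be evaluated. For a vertex $u\ne x$, let $p(u)$ be its parent and $\ell_u$ the length of the edge $(p(u),u)$. Let $T_v$ be the set consisting of $v$ and its descendants. Define $S_v$ as the scenario with upper weights on $T_v$ and lower weights elsewhere.

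**Lemma 4.2.** *For every vertex $y$, there is a vertex $v$ such that $y\in T_v$ and $R(x,y)=F(S_v,x)-F(S_v,y)$.*

*Proof.* Let $v$ be the first vertex on the path from $x$ to $y$ with $2d(x,v)\ge d(x,y)$. For any vertex $u$, let $u'$ be the lowest common ancestor of $u$ and $y$. The coefficient of $w_u^S$ in $F(S,x)-F(S,y)$ is

$$d(u,x)-d(u,y)=2d(x,u')-d(x,y).$$

If $u\in T_v$, then $u'$ is at or below $v$, and the coefficient is nonnegative. Otherwise $u'$ is above $v$, and the coefficient is negative. Hence $S_v$ is a maximizing scenario. ∎

So for each $v$ we only have to minimize $F(S_v,\cdot)$ over $T_v$, even if every median under $S_v$ lies elsewhere.

Let $W^S(u)$, $W^+(u)$, and $W^-(u)$ be the total weights of $T_u$ under a scenario $S$, the upper weights, and the lower weights. A step from $p(u)$ to $u$ shortens the distances to $T_u$ by $\ell_u$ and lengthens all others by $\ell_u$. Therefore

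$$F(S,p(u))-F(S,u)=\ell_u\bigl(2W^S(u)-W^S(x)\bigr).\tag{4}$$

Put $\Delta(v)=W^+(v)-W^-(v)$. The weight of the whole tree under $S_v$ is $M(v)=W^-(x)+\Delta(v)$. Note that $M(v)\ge W^+(v)$, and that $M(v)\ge M(c)$ for every child $c$ of $v$. Define

$$H(v)=\{v\}\cup\{u\in T_v:\ 2W^+(u)>M(v)\}.$$

**Lemma 4.3.** *The set $H(v)$ is a downward path from $v$, and its last vertex $y_v$ minimizes $F(S_v,\cdot)$ over $T_v$. If $H(v)$ contains a child $c$ of $v$, then $H(v)\setminus\{v\}$ is an initial part of $H(c)$.*

*Proof.* Since $W^+$ does not decrease toward the root, $H(v)$ contains the parent of each of its members other than $v$. It cannot contain two siblings, because their values of $W^+$ sum to at most $W^+(v)\le M(v)$. So it is a downward path.

For $y\in T_v$, equation (4) expresses $F(S_v,v)-F(S_v,y)$ as the sum of $\ell_u(2W^+(u)-M(v))$ over the vertices $u\neq v$ on the path from $v$ to $y$. Such a term is nonnegative if $u\in H(v)$ and nonpositive otherwise. The sum is therefore largest for $y=y_v$.

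Finally, if $c\in H(v)$, then $H(v)\setminus\{v\}$ is a downward path from $c$. Each of its vertices $u$ satisfies $2W^+(u)>M(v)\ge M(c)$, and so belongs to $H(c)$. ∎

Put $g_v=F(S_v,x)-F(S_v,y_v)$. By definition, $g_v\le R(x,y_v)\le Z(x)$. By Lemmas 4.2 and 4.3, every $R(x,y)$ with $y\in V$ is at most some $g_v$. Hence

$$Z(x)=\max_{v\in V}g_v,\tag{5}$$

and $y_v$ is a witness whenever $v$ attains the maximum.

To compute $g_v$, let $P^\pm(z)$ be the sum of $\ell_uW^\pm(u)$ over the vertices $u\ne x$ on the path from $x$ to $z$. Along the path from $x$ to $y_v$, the weight of $T_u$ under $S_v$ is $W^-(u)+\Delta(v)$ as far as $v$, and $W^+(u)$ afterwards. Summing (4) along this path gives

$$g_v=2\bigl(P^-(v)+\Delta(v)\,d(x,v)+P^+(y_v)-P^+(v)\bigr)-M(v)\,d(x,y_v).\tag{6}$$

**Algorithm 2.** REGRET($T,x$)

```
begin
1  root T at x; compute W⁺, W⁻, then Δ, M, P⁺, P⁻, and d(x, ·)
2  for each vertex v, children before parents, do
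3      if v has a child c with 2W⁺(c) > M(v) then
4          y_v ← y_c
5          while 2W⁺(y_v) ≤ M(v) do y_v ← p(y_v)
6      else y_v ← v
7      compute g_v by (6)
8  return the largest g_v and the corresponding y_v
end
```

**Lemma 4.4.** *Algorithm 2 computes all $g_v$, the value $Z(x)$, and a witness for $x$ in $O(n)$ time.*

*Proof.* By Lemma 4.3, Lines 3–6 find the last vertex of $H(v)$. Correctness then follows from (5) and (6).

Line 1 takes one upward and one downward traversal, and Line 3 inspects each child once. So only Line 5 needs attention. Let $h_v$ be the number of edges of the path $H(v)$. If $v$ uses the child $c$, Line 5 makes $1+h_c-h_v$ steps. If $v$ uses no child, then $h_v=0$. A vertex is used only by its parent, so the total number of steps is at most $n+\sum_{c\in V}h_c-\sum_{v\in V}h_v=n$. ∎

#### 4.2.2 The Last Edge

The bound in the next lemma is due to Averbakh and Berman [2]. Here it follows directly from Algorithm 2.

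**Lemma 4.5.** *On any edge of $T$, the function $Z$ can be minimized in $O(n)$ time.*

*Proof.* We may assume that the edge has length $\ell>0$. Subdivide it at position $t\in[0,\ell]$ by a new vertex $x$ with weight interval $[0,0]$, and take $x$ as the root. This changes neither $F$ nor $Z$.

The values $W^\pm$, $\Delta$, and $M$, and hence the vertices $y_v$, are defined without reference to edge lengths. They are therefore the same for all $t$. By (6), each $g_v$ is a fixed linear combination of the edge lengths, of which only $t$ and $\ell-t$ vary. So each $g_v$ is linear in $t$, and is determined by two runs of Algorithm 2, at $t=0$ and $t=\ell$. By (5), $Z$ on the edge is the maximum of these $n+1$ linear functions. Fact 2.1 finishes the proof. ∎

Lemmas 4.4 and 4.5 implement Lines 4 and 7 of Algorithm 1 in linear time and space. This proves the second bound.

**Theorem 4.6.** *On a tree with nonnegative edge lengths and nonnegative weight intervals, a minmax regret 1-median can be found in $O(n\log n)$ time and $O(n)$ space.*

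## 5 Concluding Remarks

The tree proof is short because the root moves with the search. With a fixed root, as in [11], the upper weights may lie on a subtree or on its complement, and a median may lie on either side of the cut. Rooting at the evaluated point and using Lemma 4.2 leaves only one of these four cases, in which both lie in the subtree.

Within the $O(n\log n)$ bound, even Fact 2.1 can be avoided on trees, since the upper envelope of the lines in Lemma 4.5 can be built after sorting them by slope. On general graphs, our algorithm stores $O(n^3)$ numbers, as does that of [11]. We do not know whether the same running time is possible with $O(n^2)$ space.

## References

1. Averbakh, I., Berman, O.: Minmax regret median location on a network under uncertainty. *INFORMS Journal on Computing* **12** (2000) 104–110
2. Averbakh, I., Berman, O.: An improved algorithm for the minmax regret median problem on a tree. *Networks* **41** (2003) 97–103
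3. Bhattacharya, B., Kameda, T., Song, Z.: A linear time algorithm for computing minmax regret 1-median on a tree network. *Algorithmica* **70** (2014) 2–21
4. Brodal, G. S., Georgiadis, L., Katriel, I.: An $O(n\log n)$ version of the Averbakh–Berman algorithm for the robust median of a tree. *Operations Research Letters* **36** (2008) 14–18
5. Chen, B. T., Lin, C. S.: Minmax-regret robust 1-median location on a tree. *Networks* **31** (1998) 93–103
6. Goldman, A. J.: Optimal center location in simple networks. *Transportation Science* **5** (1971) 212–221
7. Hakimi, S. L.: Optimum locations of switching centers and the absolute centers and medians of a graph. *Operations Research* **12** (1964) 450–459
8. Kariv, O., Hakimi, S. L.: An algorithmic approach to network location problems, Parts I and II. *SIAM Journal on Applied Mathematics* **37** (1979) 513–538 and 539–560
9. Kouvelis, P., Vairaktarakis, G., Yu, G.: Robust 1-median location on a tree in the presence of demand and transportation cost uncertainty. Working Paper 93/94-3-4, The University of Texas at Austin (1994)
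10. Megiddo, N.: Linear-time algorithms for linear programming in $R^3$ and related problems. *SIAM Journal on Computing* **12** (1983) 759–776
11. Yu, H.-I, Lin, T.-C., Wang, B.-F.: Improved algorithms for the minmax regret 1-median problem. In: *COCOON 2006*, LNCS **4112** (2006) 52–62
12. Yu, H.-I, Lin, T.-C., Wang, B.-F.: Improved algorithms for the minmax-regret 1-center and 1-median problems. *ACM Transactions on Algorithms* **4**(3) (2008)
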